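\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{The Kesten--Stigum Bound for Four Disassortative Communities:\\
Sharp from Degree 49, Not Sharp below Degree 22.26}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
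Mossel, Sly and Sohn proved that the Kesten--Stigum bound is the detection threshold of the block model with three or four communities once the average degree exceeds an unspecified constant. Recent preprints remove the degree condition except for four disassortative communities. In that case some condition is necessary, and the critical degree is conjectured to be $d^\star=22.269\ldots$

We prove that degree $49$ suffices. We also prove that for every degree in $(9,d^\star)$ detection is possible strictly below the Kesten--Stigum bound. The optimal constant thus lies in $[d^\star,49]$.

The first result follows from nonreconstruction on Poisson trees. In place of an expansion near zero magnetization and a central limit theorem, we use an exact interpolation between a fixed point of the tree recursion and a Gaussian channel. The proofs use no computer calculation.
\end{abstract}

\section{Introduction}

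This paper concerns the degrees at which the sparse block model has a gap between what is statistically possible and what known efficient algorithms achieve.

\begin{defn}(\textit{The stochastic block model})
To sample $G\sim\GG(n,q,\frac an,\frac bn)$, give the vertices $u\in[n]$ independent uniform labels $\sigma_u\in[q]$. Then join each pair independently, with probability $a/n$ if its labels agree and $b/n$ otherwise.
\end{defn}

Here $a,b>0$ are fixed and $n\to\infty$. We use the parameters
\[
d=\frac{a+(q-1)b}{q},\qquad \la=\frac{a-b}{a+(q-1)b}.
\]
The model is called disassortative, or antiferromagnetic, when $\la<0$. Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} predicted that efficient detection begins at the \emph{Kesten--Stigum} (KS) bound $d\la^2=1$. Abbe and Sandon \cite{AS} gave a polynomial time algorithm above this bound for every $q$. For $q=2$, no estimator succeeds at or below it \cite{MNS}. For $q=3,4$, Ricci-Tersenghi, Semerjian and Zdeborov\'a \cite{RSZ} predicted the following.

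\begin{conj}\label{conj}
The KS bound is the information-theoretic threshold for detection
\begin{enumerate}
\item[I.] at all degrees, if $q=3$;
\item[II.] at all degrees, if $q=4$ and $\la>0$;
\item[III.] for $d>d^\star$ but not for $d<d^\star$, if $q=4$ and $\la<0$, where
\[
d^\star=\Big(\frac{18+\sqrt{226}}{7}\Big)^2=22.269\ldots
\]
\end{enumerate}
\end{conj}

Building on work of Sly \cite{Sly}, Mossel, Sly and Sohn \cite[Theorem 1.5]{MSS} proved sharpness in all three cases for $d\ge d_0$. Their argument passes to the limit $d\to\infty$ and gives no value for $d_0$. Two recent preprints of OpenAI \cite{OAI3,OAI4} prove nonreconstruction up to the KS bound on all regular and Poisson trees for $q=3$, and for $q=4$ with $\la\ge0$. This gives parts I and II. The argument of \cite{OAI4} uses a moment inequality that is preserved by channels with $\la\ge0$, and it does not apply to part III.

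Two further facts were known about part III. Detection below the KS bound is possible for some small degrees \cite{AS}. For $d<d^\star$ the bound is not sharp for reconstruction on the tree \cite[Theorem 1.13]{MSS}, although reconstruction on the tree does not in general imply detection in the graph. To our knowledge, sharpness had not been proved at any specific degree.

\subsection{Main results for the block model}

\begin{defn}
\emph{Detection is possible} if some $G$-measurable $\hat\sigma:[n]\to[q]$ satisfies
\[
\limsup_{n\to\infty}\frac1n\,\E\max_{\Gamma\in S_q}\big|\{u:\hat\sigma_u=\Gamma(\sigma_u)\}\big|>\frac1q.
\]
\end{defn}

\begin{thm}\label{thm:sbm}
Let $q=4$ and $-\frac17\le\la<0$. If $d\la^2\le1$, then detection is impossible. In particular, it is impossible whenever $d\ge49$, $\la<0$ and $d\la^2\le1$.
\end{thm}

By \cite{AS}, there is therefore no computational-statistical gap in this range. Together with \cite{OAI3,OAI4}, which our proofs do not use, this shows that \cite[Theorem 1.5]{MSS} holds with $d_0=49$.

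The next theorem proves the second half of part III with the predicted constant. Since $\la>-\frac13$, the curve $d\la^2=1$ meets the disassortative region only when $d>9$.

\begin{thm}\label{thm:gap}
Let $q=4$ and $9<d<d^\star$. There is $\la<0$ with $d\la^2<1$ for which detection is possible.
\end{thm}

\subsection{Main results for the broadcast model}

\begin{defn}(\textit{Broadcasting and reconstruction})
On a tree with root $o$, let $\sigma_o$ be uniform in $[q]$. Independently along each edge, a parent with spin $i$ gives its child the spin $j$ with probability $\la\mathbf 1\{i=j\}+(1-\la)/q$. There is \emph{nonreconstruction} if the posterior of $\sigma_o$ given the spins at depth $k$ tends to the uniform law in probability as $k\to\infty$. Otherwise there is \emph{reconstruction}.
\end{defn}

\begin{thm}\label{thm:tree}
Let $q=4$, $-\frac17\le\la<0$ and $d\la^2\le1$. Then there is nonreconstruction on almost every Galton--Watson tree with offspring law $\Poi(d)$.
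\end{thm}

For a general family of offspring variables $\gamma_d$ with mean $d$, the critical degree is defined in \cite{MSS} as the infimum of the $d>1$ for which
\begin{equation}\label{eq:local}
\frac{36\sqrt d-21}{7d(d-1)}\le\frac{\E[\gamma_d(\gamma_d-1)(\gamma_d-2)]}{(\E[\gamma_d(\gamma_d-1)])^2}.
\end{equation}
For Poisson offspring it equals $d^\star$. The last open problem in \cite[Section 1]{MSS} asks for sharpness of the KS bound above this degree. We observe that this fails for general families.

\begin{prop}\label{prop:mixed}
Let $q=4$. There is a positive two-valued random variable $W$ of mean one such that the family $\gamma_d\sim\Poi(dW)$ satisfies \eqref{eq:local} for all $d\ge2$, and yet has reconstruction with positive probability for some $d>16$ and $\la<0$ with $d\la^2<1$.
\end{prop}

\noindent\emph{Open Problems.}
We do not prove all of part III.
\begin{itemize}
\item Sharpness for $d^\star\le d<49$ remains open. Our argument does not reach this range. Its largest loss is in Lemma \ref{lem:fourth}.
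\item We use the Poisson law through its infinite divisibility. It would be useful to have a comparable explicit bound for regular trees.
\end{itemize}

\section{Proof overview}

From now on $q=4$ and $\theta=-\la\in(0,\frac13)$.

\subsection{From the tree to the block model}

\begin{thm}[{\cite[Theorem 2.1]{MSS}}]\label{thm:coupling}
If the broadcast model with parameter $\la$ has nonreconstruction almost surely on the $\Poi(d)$ Galton--Watson tree, then detection is impossible in the block model with parameters $(d,\la)$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:sbm}]
Combine Theorems \ref{thm:tree} and \ref{thm:coupling}. For the last assertion, note that $d\ge49$ and $d\la^2\le1$ imply $|\la|\le\frac17$.
\end{proof}

\subsection{Analysis of the broadcast model}

We use the standard calculus of posterior laws \cite{MM}, in the coordinates that also appear in \cite{OAI4}. Represent the four spins by
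\[
\chi_1=(1,1,1),\quad\chi_2=(1,-1,-1),\quad\chi_3=(-1,1,-1),\quad\chi_4=(-1,-1,1),
\]
and let $\Delta$ be their convex hull. The \emph{message} of an observation of a uniform spin $\sigma$ is the posterior mean $x\in\Delta$ of $\chi_\sigma$. The posterior probabilities are $p_i=(1+X_i)/4$, where $X_i=\chi_i\cdot x$. Define
\[
e_2=|x|^2,\qquad e_3=x_1x_2x_3,\qquad e_4=x_1^2x_2^2+x_1^2x_3^2+x_2^2x_3^2,
\]
\[
r=\sqrt{e_2/3}\in[0,1],\qquad H=e_2-3e_3,\qquad M=\nabla^2e_3,\qquad C=I+M-xx^{\mathsf T}.
\]
The matrix $C$ is the posterior covariance of $\chi_\sigma$.

Permutations of the spins act on $\Delta$ by permuting the coordinates and changing an even number of signs. A law $\nu$ on $\Delta$ is \emph{symmetric} if it is invariant under this action. For $\xi\sim\nu$ symmetric, put
\[
y=\E\xi_1^2,\quad t=\E\xi_1\xi_2\xi_3,\quad P=\E\xi_1^4,\quad Q=\E\xi_1^2\xi_2^2\le P,\quad S=\E|\xi|^4=3P+6Q.
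\]

A child with message $\xi$ gives its parent the message $-\theta\xi$. Suppose the parent already has message $x$ from a conditionally independent observation. Write
\[
\rho=x\cdot\xi,\qquad D=1-\theta\rho,\qquad v=C\xi.
\]
By Bayes' rule, the two observations have joint density $D$ with respect to the product of their laws, and the combined message is $x-\theta v/D$. Adding a child is therefore described by the Markov operator
\[
\KK_\nu f(x)=\E\big[D\,f(x-\theta v/D)\big].
\]
Let $\PP_s$ be the operator that adds the observation $s\chi_\sigma+\sqrt s\,\mathsf G$, where $\mathsf G$ is a standard Gaussian vector in $\mathbb R^3$. As $s$ grows, the message follows the filtering equation $dx=C\,d\mathsf W$ with $\mathsf W$ a Brownian motion. So $\PP_s$ has generator $\LL f=\frac12\tr(C^2\nabla^2f)$. These operators commute, because the order of the observations is irrelevant.

For $\tau\in[0,1]$, let $\mu_\tau$ be the law of the message obtained from $\Poi(\tau\theta^{-2})$ children with message law $\nu$, together with a Gaussian observation of strength $(1-\tau)y$. That is,
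\[
\mu_\tau(f)=\big[e^{\tau\theta^{-2}(\KK_\nu-I)}\PP_{(1-\tau)y}f\big](0).
\]
Each $\mu_\tau$ is symmetric. For every polynomial $f$,
\begin{equation}\label{eq:interp}
\frac{d}{d\tau}\mu_\tau(f)=\mu_\tau(\HH f),\qquad\text{where}\quad\HH=\theta^{-2}(\KK_\nu-I)-y\LL.
\end{equation}
This is a continuous form of Lindeberg's replacement method. Let $y_\tau,t_\tau,P_\tau,Q_\tau$ denote the moments of $\mu_\tau$. At the Gaussian end we write $y_0=g(y)$ and $t_0=h(y)$. Up to scaling, $g$ is the function that governs the large degree limit in \cite{Sly,MSS}.

Call $\nu$ a \emph{fixed point} if $\mu_1=\nu$. Reconstruction at $d=\theta^{-2}$ produces a fixed point with $y>0$. We exclude it in three steps.
\begin{enumerate}
\item At a fixed point, the fourth moment $S$ is at most a constant times the third moment $t$ (Section \ref{sec:apriori}).
\item As a result, both $\HH e_2$ and $\HH e_3$ are controlled on all of $\Delta$ by $\theta t$ and the single polynomial $H$ (Section \ref{sec:error}). The mean of $H$ is $3(y_\tau-t_\tau)$, so \eqref{eq:interp} yields a closed pair of differential inequalities. No smallness of $y$ is needed.
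\item We know both ends of the path, since $\mu_0$ is Gaussian and $\mu_1=\nu$. The inequalities show that $y_\tau$ cannot climb from $g(y)$ to $y$ (Section \ref{sec:compare}).
\end{enumerate}
In Section \ref{sec:gap} the same interpolation is applied to the Bethe free energy to prove Theorem \ref{thm:gap}.

\medskip\noindent\textbf{Notations:}
We write $\av{\cdot}$ for the uniform average over $i\in[4]$ and suppress the index, as in $\av{X^2}=\frac14\sum_iX_i^2$. The standard basis of $\mathbb R^3$ is $\eps_1,\eps_2,\eps_3$. A polynomial written without an argument is evaluated at $x$. Terminating decimals are exact.

\section{Apriori estimates}\label{sec:apriori}

\subsection{Basic identities}

\begin{lemma}\label{lem:geom}
On $\Delta$ we have
\[
\frac{e_2-1}2\le e_3,\qquad |e_3|\le r^3,\qquad e_4\ge3r|e_3|,\qquad H\ge0,\qquad 5H+e_3\le5.
\]
If $e_3<0$, then $|x_1|+|x_2|+|x_3|\le1$.
\end{lemma}
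\begin{proof}
The third elementary symmetric function of the nonnegative numbers $1+X_i$ equals $4(1-e_2+2e_3)$, which gives the first bound. The second is AM--GM, and the third is the inequality $e_4^2\ge3e_2e_3^2$. Also $H\ge3r^2-3r^3\ge0$.

If $e_3\ge0$, then $5H+e_3\le5(e_2-2e_3)\le5$. If $e_3<0$, some $\chi_i$ has signs opposite to those of $x$. Hence $\sum_k|x_k|=-X_i\le1$ and $H\le(\sum_k|x_k|)^2\le1$.
\end{proof}

Under a symmetric law, a monomial has mean zero unless its three exponents have the same parity. So for a homogeneous polynomial $\phi$ of degree $1,2,3,4$, the mean $\E\phi(\xi)$ equals, respectively,
\begin{equation}\label{eq:sym}
0,\qquad y\av{\phi(\chi)},\qquad t\av{\phi(\chi)},\qquad Q\av{\phi(\chi)}+(P-Q)\sum_k\phi(\eps_k).
\end{equation}
The same observation gives
\[
\av X=0,\quad\av{X^2}=e_2,\quad\av{X^3}=6e_3,\quad\av{X^4}=e_2^2+4e_4,\quad\av{X^5}=20e_2e_3.
\]
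Since $C\chi_i=(1+X_i)(\chi_i-x)$, we have
\begin{align*}
|C\chi|^2&=(1+X)^2(3-2X+e_2),\\
\tfrac12(C\chi)^{\mathsf T}MC\chi&=(1+X)^2(X-X^2+e_2+3e_3),\\
e_3(C\chi)&=(1+X)^3\big(1-X+\tfrac12(X^2-e_2)-e_3\big).
\end{align*}
Moreover $|C\eps_k|^2=1+e_2-4e_3+(e_2-3)x_k^2$. Averaging gives $\tr C^2=3-12e_3+e_2^2$ and
\begin{equation}\label{eq:polys}
\begin{split}
A&:=\av{X|C\chi|^2}=4e_2-6e_3-8e_4+6e_2e_3,\\
B&:=1+\av{\tfrac12X(C\chi)^{\mathsf T}MC\chi-e_3(C\chi)}=e_2+10e_3+2e_2^2-6e_4-12e_2e_3+24e_3^2,\\
U_1&:=\av{X^2|C\chi|^2}=3e_2+e_2^3+(24-28e_2)e_3+4(e_2-1)e_4,\\
U_2&:=\textstyle\sum_kx_k^2|C\eps_k|^2=e_2(1-e_2)^2-4e_2e_3+2(3-e_2)e_4.
\end{split}
\end{equation}
We also set $V_1=\av{Xe_3(C\chi)}$ and $V_2=\sum_kx_ke_3(C\eps_k)$.

\begin{lemma}\label{lem:signs}
For $x,\xi\in\Delta$ we have $A\ge0$, $V_1\ge0$, $V_2\ge-H/2$ and $|C\xi|^2\le8$.
\end{lemma}
\begin{proof}
In terms of the posterior probabilities,
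\[
|C\chi_j|^2=64p_j^2\Big((1-p_j)^2+\sum_{i\ne j}p_i^2\Big),\qquad
e_3(C\chi_j)=512p_j^3\prod_{\substack{i<l\\ i,l\ne j}}(p_i+p_l).
\]
The first expression is at most $128p_j^2(1-p_j)^2\le8$, so $|C\xi|^2\le8$ by convexity. If $p_1\ge p_2$, then $p_1(1-p_1)\ge p_2(1-p_2)$ and $p_1(p_2+p_l)\ge p_2(p_1+p_l)$ for $l=3,4$. So both expressions are ordered in $j$ in the same way as $X_j$. Since $\av X=0$, Chebyshev's sum inequality gives $A,V_1\ge0$.

With $\{k,l,m\}=\{1,2,3\}$,
\[
V_2=\sum_k(1-x_k^2)\big[e_3(1+x_k^2)-x_k^2(x_l^2+x_m^2)\big].
\]
If $e_3\ge0$, we may assume by symmetry that all $x_k\ge0$. The bracket is then at least $-x_k^2(x_l-x_m)^2$. Hence
\[
V_2\ge-\frac14\sum_{l<m}(x_l-x_m)^2=-\frac12\Big(e_2-\sum_{l<m}x_lx_m\Big)\ge-\frac H2.
\]
If $e_3<0$, then $V_2\ge-3|e_3|-2e_4$. From $\sum_k|x_k|\le1$ we get $|e_3|\le|e_3|^{1/3}r^2\le e_2/9$ and $e_4\le\frac12e_2\sum_{l<m}|x_lx_m|\le e_2/6$. Thus $V_2\ge-\frac32|e_3|-\frac12e_2=-H/2$.
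\end{proof}

\subsection{The fourth moment at a fixed point}

The next lemma uses the additivity of the symmetrized relative entropy, which Formentin and K\"ulske \cite{FK} applied to reconstruction. Here it serves to compare two moments.

\begin{lemma}\label{lem:fourth}
If $\theta\le\frac17$ and $\nu$ is a symmetric fixed point, then $S\le\frac{56}5t$.
\end{lemma}
\begin{proof}
Let $J(x)=\av{X\log(1+X)}$. For an observation with likelihoods $L_i$, the mean of $J$ is $\E[\log L_\sigma-\av{\log L}]$. This is additive over conditionally independent observations. Therefore
\[
\E J(\xi)=\theta^{-2}\,\E J(-\theta\xi),
\]
and the right side is finite because $1-\theta X_i\ge\frac47$. Now
\[
J(x)=\int_0^1\av{\frac{X^2}{1+sX}}ds=e_2-3e_3+\int_0^1s^2\av{\frac{X^4}{1+sX}}ds\ge e_2-3e_3+\frac{e_2^2}3,
\]
by Cauchy--Schwarz and $\av{1+sX}=1$. We also have $\av{X^4}\le\frac73e_2^2$ and $(1-\theta sX)^{-1}\le1+\frac34s$. The same expansion then gives
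\[
\theta^{-2}J(-\theta x)\le e_2+3\theta e_3+\frac1{49}\cdot\frac73\cdot\frac{25}{48}\,e_2^2.
\]
Taking means, $\frac{311}{1008}S\le3(1+\theta)t$. So $t\ge0$ and $S\le\frac{3456}{311}t\le\frac{56}5t$.
\end{proof}

\section{Bounds on the interpolation error}\label{sec:error}

The following elementary lemma is proved in Appendix \ref{app:poly}.

\begin{lemma}\label{lem:poly}
Let $\kappa=\frac8{45}$, $w=\frac7{7-3r}$, $\eta\in[0,1]$ and $U=(1-\eta)U_1+3\eta U_2$. Then on $\Delta$,
\begin{align}
A+\kappa wU&\le5.4H,\label{eq:poly1}\\
B+\kappa\big[(r+0.3)wU+3\eta H\big]&\le5H+e_3.\label{eq:poly2}
\end{align}
\end{lemma}

\begin{prop}\label{prop:error}
Let $\theta\le\frac17$, and let $\nu$ be symmetric with $0<S\le\frac{56}5t$. Then on $\Delta$,
\[
0\le\HH e_2\le5.4\,\theta tH,\qquad\HH e_3\le\theta t\,(5H+e_3-1).
\]
\end{prop}
\begin{proof}
Put $\eta=3(P-Q)/S\in[0,1]$. Since $\theta S/9\le\kappa t$,
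\begin{equation}\label{eq:PQ}
\theta Q\le\kappa t(1-\eta),\qquad\theta(P-Q)\le3\kappa t\eta.
\end{equation}
Let $N=\E[\rho^2|v|^2/D]\ge0$. We have $\rho\le|x||\xi|\le3r$, so $1/D\le w\le\frac74$. By \eqref{eq:sym} and \eqref{eq:PQ},
\begin{equation}\label{eq:N}
\theta N\le\theta w\big(QU_1+(P-Q)U_2\big)\le\kappa t\,wU.
\end{equation}

Since $\E D=1$, $\E v=0$ and $\E vv^{\mathsf T}=yC^2$, Taylor's formula for a polynomial $f$ reads
\begin{equation}\label{eq:taylor}
\HH f=\E\bigg[\frac{\theta\rho}{2D}\nabla^2f[v,v]+\sum_{j\ge3}\frac{(-\theta)^{j-2}}{j!\,D^{j-1}}\nabla^jf[v,\dots,v]\bigg].
\end{equation}
Take $f=e_2$ and use $\rho/D=\rho+\theta\rho^2/D$. Then \eqref{eq:sym} gives $\HH e_2=\theta tA+\theta^2N$. The first claim follows from $A\ge0$, \eqref{eq:N} and \eqref{eq:poly1}.

For $f=e_3$, use also $D^{-2}=1+2\theta\rho+\theta^2\rho^2(1+2D)/D^2$. This gives
\[
\HH e_3=\theta t(B-1)-2\theta^2\big(QV_1+(P-Q)V_2\big)
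+\theta^2\,\E\Big[\frac{\rho^2}D\Big(\frac12v^{\mathsf T}Mv-\theta\Big(2+\frac1D\Big)e_3(v)\Big)\Big].
\]
The matrix $M$ has trace zero and $\tr M^2=6r^2$, so its eigenvalues are at most $2r$. By AM--GM and Lemma \ref{lem:signs}, $|e_3(v)|\le\sqrt{8/27}\,|v|^2$. Since $\frac17\cdot\frac{15}4\sqrt{8/27}<0.3$, the last expectation is at most $(r+0.3)N$. Lemma \ref{lem:signs} now yields
\[
\HH e_3\le\theta t(B-1)+\theta^2(P-Q)H+\theta^2(r+0.3)N.
\]
Apply \eqref{eq:PQ}, \eqref{eq:N} and \eqref{eq:poly2}.
\end{proof}

\section{Comparison with the Gaussian channel}\label{sec:compare}

The inequality $g(y)<y$ is \cite[Lemma 5.6]{MSS}, where the proof uses numerical integration. We need a quantitative form, which is proved analytically in Appendix \ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $0<y\le1$. Then $h(y)\le\frac{3y^2}{1+2y}$. Moreover, if $y-g(y)\le0.27y^2$, then
\[
y\le\frac13\qquad\text{and}\qquad y-g(y)\ge\frac{7y^3}{3+16y}.
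\]
\end{lemma}

\begin{prop}\label{prop:nofix}
If $\theta\le\frac17$, the only symmetric fixed point is the point mass at $0$.
\end{prop}
\begin{proof}
Suppose $\nu$ is a symmetric fixed point with $y>0$. By Lemma \ref{lem:fourth}, $t>0$ and Proposition \ref{prop:error} applies. Since $\HH e_2\ge0$, we have $y_\tau\le y_1=y$, and so $0\le\mu_\tau(H)\le3(y-t_\tau)$. By \eqref{eq:interp} and Lemma \ref{lem:geom},
\begin{equation}\label{eq:system}
y-g(y)\le5.4\,\theta t\int_0^1(y-t_\tau)\,d\tau,\qquad
\frac{dt_\tau}{d\tau}\le\theta t\,\min\{4,\ 15y-14t_\tau-1\}.
\end{equation}
Integrating the second inequality backward from $t_1=t$ gives $t_\tau\ge t-\frac47t(1-\tau)>0$. The first then gives
\[
y-g(y)\le\frac{27}{35}\,t\Big(y-\frac57t\Big)\le0.27y^2.
\]
So both conclusions of Lemma \ref{lem:gauss} hold.

Write $\min_\tau t_\tau=sy$. Then $0<sy\le t_0=h(y)$, which implies
\begin{equation}\label{eq:range}
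0<s\le\frac35,\qquad\frac s{3-2s}\le y\le\frac13.
\end{equation}
Let $K=\max\{0,15y-14sy-1\}\le4$. By \eqref{eq:system}, $t\le sy+\theta tK$, so $\theta t\le sy/(7-K)$. Hence
\[
\frac{7y^3}{3+16y}\le y-g(y)\le\frac{5.4\,s(1-s)y^2}{7-K}.
\]
In other words,
\[
\Phi(y):=7y\min\{7,\ 8-15y+14sy\}-5.4\,s(1-s)(3+16y)\le0.
\]
For fixed $s$, the function $\Phi$ is concave on $(0,\infty)$. We obtain a contradiction by showing that it is positive at both ends of the interval in \eqref{eq:range}.

At $y=\frac13$, the two branches of the minimum give $\frac{49}3-45s(1-s)$ and $45s^2-\frac{307}9s+7$. Both quadratics have negative discriminant, so both are positive.

At $y=s/(3-2s)$, the two branches give positive multiples of
\[
49-5.4(1-s)(9+10s)=54(s-0.05)^2+0.265
\]
and of
\[
7(24-31s+14s^2)-5.4(1-s)(9+10s)(3-2s)=(3s-1)^2(20-12s)+(18.8s^2-4s+2.2).
\]
These are positive as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
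A $\Poi(d)$ tree can be realized as a subtree of a $\Poi(\theta^{-2})$ tree with the same root, so we may assume $d=\theta^{-2}$. Let $x^{(k)}$ be the conditional mean of $\chi_{\sigma_o}$ given the tree and all spins at depths at least $k$. By the Markov property, it is the message of the tree and the spins at depth $k$. Its law $\nu_k$ is symmetric, and
\[
\nu_{k+1}(f)=\big[e^{d(\KK_{\nu_k}-I)}f\big](0).
\]
The sequence $x^{(k)}$ is a bounded backward martingale, so it converges almost surely. Let $\nu$ be the law of its limit. For continuous $f$, the integrand defining $\KK_\nu f$ is continuous on $\Delta^2$, so $\KK_{\nu_k}f\to\KK_\nu f$ uniformly. Thus $\nu$ is a symmetric fixed point. By Proposition \ref{prop:nofix}, $x^{(k)}\to0$ almost surely.
\end{proof}

\section{Detection below the Kesten--Stigum bound}\label{sec:gap}

Let $\Lambda(z)=z\log z$. For a law $\nu$ on $\Delta$ with mean zero, take independent $\xi^1,\xi^2,\ldots\sim\nu$ and $\gamma\sim\Poi(d)$, and set
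\[
\FF(d,\theta,\nu)=\E\Lambda\bigg(\Big\langle\prod_{j\le\gamma}(1-\theta\chi\cdot\xi^j)\Big\rangle\bigg)-\frac d2\,\E\Lambda(1-\theta\xi^1\cdot\xi^2).
\]
We use a theorem of Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a. In their notation $1-e^{-\beta}=4\theta/(1+\theta)$, and $\FF$ is their functional minus its value at the point mass at $0$.

\begin{thm}[{\cite[Theorem 1.3]{CKPZ}}]\label{thm:ckpz}
Let $0<\theta<\frac13$. Detection is possible at $(d,-\theta)$ if $d>\inf\{d'>0:\sup_\nu\FF(d',\theta,\nu)>0\}$.
\end{thm}

The expansion below is the free energy counterpart of the expansions of the tree recursion in \cite{RSZ,MSS}.

\begin{lemma}\label{lem:bethe}
Fix $0<\theta<\frac13$. There are symmetric laws $\nu^y$ such that, as $y\downarrow0$,
\[
\FF(\theta^{-2},\theta,\nu^y)=\frac{36\theta-14\theta^2-7}{8(1-\theta^2)}\,y^4+O(y^{9/2}).
\]
\end{lemma}
\begin{proof}
Put $c=1-\theta^2$ and $\alpha=\sqrt{3y/c}$. Let $\nu^y$ give mass $c/9$ to each of the six points $\pm\alpha\eps_k$, mass $c(1\pm\delta)/72$ to $\pm\alpha\chi_i$, and the remaining mass to $0$. Then $\E\xi_1^2=y$ and $|\xi|=O(\sqrt y)$. For a suitable $\delta=O(\sqrt y)$,
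\begin{equation}\label{eq:choice}
t=\frac{3y^2}{1+\theta},\qquad P=\frac{3y^2}{1-\theta^2},\qquad Q=\frac{y^2}{1-\theta^2}.
\end{equation}

We first find the moments of $\mu_\tau$. The quadratic parts of $\LL e_3$, $\LL x_1^4$ and $\LL(x_1^2x_2^2)$ are $2e_2$, $6x_1^2$ and $x_1^2+x_2^2$. Expanding $\PP_y$ shows that $(t_0,P_0,Q_0)=(3,3,1)y^2+O(y^3)$. Since $\LL e_2=3-12e_3+e_2^2$, it follows that $g'(y)=1-7y^2+O(y^3)$.

The integrand in \eqref{eq:taylor} is a cubic form in $\xi$ plus $O(|\xi|^4)$, and so is its gradient in $x$. By \eqref{eq:sym}, $\HH f$ and its gradient are $O(y^2)$ for each fixed polynomial $f$. Hence $\mu_\tau(e_2)=O(y)$ and $\mu_\tau(\HH f)=\HH f(0)+O(y^{5/2})$. If $f$ is homogeneous of degree $j\ge3$, then $\HH f(0)=(-\theta)^{j-2}\E f(\xi)$. Uniformly in $\tau$, therefore,
\[
(t_\tau,P_\tau,Q_\tau)=\big(3y^2-\tau\theta t,\ 3y^2+\tau\theta^2P,\ y^2+\tau\theta^2Q\big)+O(y^{5/2}).
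\]

Next, with $s=(1-\tau)y$ and $\gamma\sim\Poi(\tau\theta^{-2})$, let
\[
Z=\Big\langle e^{\sqrt s\,\chi\cdot\mathsf G-3s/2}\prod_{j\le\gamma}(1-\theta\chi\cdot\xi^j)\Big\rangle,\qquad\varphi(\tau)=\E\Lambda(Z).
\]
Under the measure tilted by $Z$, the message $x$ has law $\mu_\tau$. An additional child multiplies $Z$ by $1-\theta\rho$. By It\^o's formula, the derivative of $\E\Lambda(Z)$ in $s$ is $\frac12\E[Z|x|^2]$. Hence
\[
\varphi(0)=\frac32\int_0^yg(s)\,ds=\frac34y^2-\frac78y^4+O(y^5).
\]
Recall that $\Lambda(1-z)=-z+\frac{z^2}2+\frac{z^3}6+\frac{z^4}{12}+O(|z|^5)$. With $x\sim\mu_\tau$ and $\xi\sim\nu^y$ independent, we get
\[
\varphi'(\tau)=\E\Big[\theta^{-2}\Lambda(1-\theta\rho)-\frac{\rho^2}2\Big]
=\theta tt_\tau+\frac{\theta^2}4(PP_\tau+6QQ_\tau)+O(y^{9/2}).
\]
Here we used $\E|\rho|^5=O(y^{5/2}\mu_\tau(e_2^2))$. In the same way,
\[
\frac1{2\theta^2}\E\Lambda(1-\theta\xi^1\cdot\xi^2)=\frac34y^2+\frac\theta2t^2+\frac{\theta^2}8(P^2+6Q^2)+O(y^5).
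\]
Subtract this from $\varphi(1)$ and insert \eqref{eq:choice}. The result is
\[
\Big(-\frac78+\frac{9\theta}{2(1+\theta)}+\frac{15\theta^2}{8(1-\theta^2)}\Big)y^4+O(y^{9/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $\theta=d^{-1/2}<\frac13$. Since $9<d<d^\star$, we have $7d-36\sqrt d+14<0$. By Lemma \ref{lem:bethe}, $\FF(d,\theta,\nu)>0$ for some $\nu$. By continuity, $\FF(d',\theta',\nu)>0$ for some $d'<d$ and $\theta'<\theta$. Theorem \ref{thm:ckpz} gives detection at $(d,-\theta')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mixed}]
By Theorems \ref{thm:gap} and \ref{thm:coupling}, there is $\la\in(-\frac14,0)$ with reconstruction on the $\Poi(16)$ tree with positive probability. Let $W=cL$ with probability $L^{-5/2}$ and $W=c$ otherwise, where $c<1$ is chosen so that $\E W=1$. As $L\to\infty$, we have $c\to1$, $\E W^2\to1$ and $\E W^3\to\infty$.

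The right side of \eqref{eq:local} equals $\E W^3/(d(\E W^2)^2)$. So for large $L$, \eqref{eq:local} holds for all $d\ge2$, and $d=16/c$ satisfies $d\la^2<1$. At this degree the tree contains a $\Poi(16)$ tree with the same root, so reconstruction has positive probability.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

By linearity we may assume $\eta\in\{0,1\}$. Fix $r$. Using \eqref{eq:polys}, regard the left side minus the right side of each inequality as a polynomial in independent variables $e_3,e_4$. We call it the \emph{excess}. Note that $\kappa w\le\frac{14}{45}$.

\medskip\noindent\textbf{Reduction to three curves.}
The coefficient of $e_4$ in $U$ is $4(3r^2-1)$ or $18(1-r^2)$. It is at most $18$, and its product with $r+0.3$ is at most $13$. Since $\frac{14}{45}\cdot18<8$ and $\frac{14}{45}\cdot13<6$, both excesses decrease in $e_4$.

If $e_3<0$, replace $e_4$ by $0$. By Lemma \ref{lem:geom}, $e_2\le1$ and $e_3\ge-\frac1{27}$, and the coefficient of $e_3$ in $U$ is at least $-12$. On $[-\frac1{27},0]$, the derivatives of the two excesses in $e_3$ are at least
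\[
10.2-12\cdot\tfrac{14}{45}>0\qquad\text{and}\qquad12-\tfrac{48}{27}-1.3\cdot12\cdot\tfrac{14}{45}-9\kappa>0.
\]
So we may also replace $e_3$ by $0$, which leads to Curve 1 below.

If $e_3\ge0$, replace $e_4$ by its lower bound $3re_3$. Both excesses are then convex in $e_3$. It suffices to check the endpoints of the interval $\max\{0,\frac{e_2-1}2\}\le e_3\le r^3$. These give three curves.

\medskip\noindent\textbf{Curve 1: $e_3=e_4=0$ and $e_2\le1$.}
Here $H=e_2$, $A=4H$, $B\le3H$ and $U\le4H$. Also $r+0.3\le1$ and $w\le\frac43$, so $\kappa wU\le H$. Both inequalities follow, as $3\kappa<1$.

\medskip\noindent\textbf{Curve 2: $e_3=r^3$ and $e_4=3r^4$.}
Here $H=3r^2(1-r)$. With $k=(1-r)(3+14r+21r^2)$,
\[
A=(4+2r-6r^2)H,\qquad B-e_3=(1+4r+4r^2-8r^3)H,
\]
\[
U_1=kH,\qquad3U_2=\big(\tfrac37k+\tfrac{12}7(1-r)\big)H\le U_1.
\]
The identities
\begin{align*}
70\big((3.3+13.5r)/w-k\big)&=\tfrac34(14r-5)^2(10r+1)+(8r^2-6.5r+2.25),\\
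10.5/w-(r+0.3)k&=21(r^2-\tfrac12)^2+7.2(r-\tfrac34)^2+0.7r^2(1-r)+0.3
\end{align*}
show that $wk\le3.3+13.5r$ and $(r+0.3)wk\le10.5$. Now \eqref{eq:poly1} follows from
\[
4+2r-6r^2+\kappa(3.3+13.5r)=\tfrac{809}{150}-6\big(r-\tfrac{11}{30}\big)^2<5.4.
\]
The bracket in \eqref{eq:poly2} is at most $10.5H$ when $\eta=0$. When $\eta=1$, it is at most $(4.5+\frac{12}7\cdot1.3+3)H\le10.5H$, because $w(1-r)\le1$. The maximum of $1+4r+4r^2-8r^3$ on $[0,1]$ is attained at $r=(1+\sqrt7)/6$ and is less than $3.12$. Finally, $3.12+10.5\kappa<5$.

\medskip\noindent\textbf{Curve 3: $e_3=\beta\in[0,1]$, $e_2=1+2\beta$ and $e_4=3r\beta$.}
Here $H=1-\beta$ and $3r=\sqrt{3+6\beta}$. By concavity, $1.7+1.3\beta\le3r\le2+\beta$. The lower bound gives
\[
A=4+8\beta+12\beta^2-24r\beta\le(4-1.6\beta)H,\qquad B-e_3=3H+\beta(10+8\beta-18r)\le3H.
\]
As $e_2\ge1$, both $U_1$ and $U_2$ are nondecreasing in $e_4$. Since $e_4\le\beta(2+\beta)$,
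\[
U_1\le4(1+4\beta)(1-\beta)H,\qquad3U_2\le12\beta(1-\beta)H.
\]
Also $w\le\frac7{5-\beta}\le\frac75(1+\frac\beta4)$ and $\frac{28}5\kappa<1$. So the left side of \eqref{eq:poly1} is at most $H$ times
\[
4-1.6\beta+(1+\tfrac\beta4)(1+3\beta-4\beta^2)\le5+1.65\beta-3.25\beta^2<5.4.
\]
For \eqref{eq:poly2}, convexity gives $(r+0.3)w\le\frac{7(2.9+\beta)}{3(5-\beta)}\le1.36+0.92\beta$. When $\eta=0$, we have $U\le(8-4\beta)H$, and
\[
(1.36+0.92\beta)(8-4\beta)=10.88+1.92\beta-3.68\beta^2<11.25.
\]
When $\eta=1$, we have $U\le3H$, and $2.28\cdot3+3<11.25$. In both cases the bracket is at most $11.25H$. Since $3+11.25\kappa=5$, the proof is complete.\qed

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}

We express the four-state Gaussian channel through three binary ones. Let $Y=\pm y+\sqrt y\,\mathsf G_1$, with a fair sign independent of $\mathsf G_1$. Put $u=\tanh Y$, $m_2=\E u^2$ and $m_4=\E u^4$.

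\begin{lemma}\label{lem:binary}
We have $m_4\le\frac{3m_2^2}{1+2m_2}$ and $y\ge m_2+m_2^2+\frac13m_2^3+\frac12m_2^4$.
\end{lemma}
\begin{proof}
We use the classical sign change argument \cite{KN}. The density of $Y$ is $f_1\propto e^{-Y^2/2y}\cosh Y$. Compare it with $f_2\propto(\cosh Y)^{-2c}$, where $c=(1-m_2)/(2m_2)$. Under $f_2$, the variable $u^2$ has law $\mathrm{Beta}(\frac12,c)$. Its mean is $m_2$ and its second moment is $3m_2^2/(1+2m_2)$.

Since $Y/\tanh Y$ increases with $|Y|$, the function $Y^2$ is convex in $\log\cosh Y$. So $\log(f_1/f_2)$ is concave in $\log\cosh Y$. Thus $f_1\ge f_2$ exactly when $u^2$ lies in some interval with endpoints $c_1\le c_2$. It follows that
\[
\int u^4(f_1-f_2)=\int(u^2-c_1)(u^2-c_2)(f_1-f_2)\le0,
\]
which is the first claim.

The binary filtering equation $du=(1-u^2)\,d\mathsf W$ now gives
\[
\frac{dm_2}{dy}=1-2m_2+m_4\le\frac{1-m_2^2}{1+2m_2}.
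\]
Hence $y\ge\int_0^{m_2}\frac{1+2s}{1-s^2}\,ds\ge\int_0^{m_2}(1+2s)(1+s^2)\,ds$.
\end{proof}

\begin{lemma}\label{lem:product}
Let $R(m,m')=m+m^2(1-2m+m')+m'^2(m-m')$. Then
\[
g(y)\le R(m_2,m_4),\qquad h(y)\le3m_2^2-m_2^3.
\]
\end{lemma}
\begin{proof}
Under $\E_0$, let $Y_1,Y_2,Y_3$ be independent copies of $Y$. Put $u_k=\tanh Y_k$ and $\omega=u_1u_2u_3$. Given $\sigma=i$, the observation $y\chi_\sigma+\sqrt y\,\mathsf G$ has density $\prod_k(1+\chi_{i,k}u_k)$ with respect to this law. Its unconditional density is therefore $1+\omega$. Its message has $x_1=(u_1+u_2u_3)/(1+\omega)$, and similarly for $x_2,x_3$.

Let $\alpha_k=u_k^2$, and let $E_1,E_2,E_3$ be the elementary symmetric functions of the $\alpha_k$. Then
\[
(1+\omega)x_1^2=\frac{\alpha_1+\alpha_2\alpha_3+2\omega}{1+\omega},\qquad
(1+\omega)e_3=\frac{E_2+E_3+\omega(1+E_1)}{(1+\omega)^2}.
\]
Given the $\alpha_k$, we have $\omega=\pm\sqrt{E_3}$ with a fair sign. Averaging over this sign gives
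\begin{align*}
g(y)&=\E_0\Big[\alpha_1+\frac{\alpha_2\alpha_3(1-\alpha_1)^2}{1-E_3}\Big],\\
h(y)&=\E_0\Big[E_2-E_3-E_3\,\frac{(2-E_2+E_3)(1-E_3)-2\prod_k(1-\alpha_k)}{(1-E_3)^2}\Big].
\end{align*}
For $g$, use $(1-\alpha_1)^2/(1-E_3)\le(1-\alpha_1)^2+E_3(1-\alpha_1)$ and independence.

For $h$, it is enough that the last numerator is nonnegative. This holds because $1-E_3\ge1-\alpha_3$ and $2-E_2+E_3\ge2(1-\alpha_1)(1-\alpha_2)$. The latter inequality is multilinear and holds at the vertices of $[0,1]^3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Define $z>0$ by $y=z\psi(z)$, where $\psi(z)=1+z+\frac13z^2+\frac12z^3$. Then $z\le0.6$, and $m_2\le z$ by Lemma \ref{lem:binary}. Since $y\ge z+z^2$,
\[
h(y)\le3z^2-z^3\le\frac{3(z+z^2)^2}{1+2(z+z^2)}\le\frac{3y^2}{1+2y}.
\]
The middle inequality is equivalent to $z-z^2+2z^3\ge0$.

The function $R$ increases in each variable on $0\le m'\le m\le0.6$. Put $p=3z/(1+2z)\le1$. Then $m_4\le pz$ by Lemma \ref{lem:binary}, so
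\begin{equation}\label{eq:Gamma}
y-g(y)\ge y-R(z,pz)=z^3\Gamma(z),\qquad\Gamma(z):=\frac73+\frac z2-p-p^2(1-p).
\end{equation}

Suppose first that $\frac14\le z\le0.6$. Since $p^2(1-p)\le\frac4{27}$,
\[
\frac{y-g(y)-0.27y^2}{z^2}\ge\frac{59}{27}z+\frac{z^2}2-\frac{3z^2}{1+2z}-0.27\psi(z)^2.
\]
The right side is concave, because $z^2/(1+2z)$ is convex and $0.27(\psi^2)''\ge0.27(\frac{10}3+10z)>1$. It exceeds $0.01$ at $z=\frac14$ and $0.09$ at $z=0.6$. So $y-g(y)>0.27y^2$ in this range.

It remains to treat $z\le\frac14$. Then $y\le z(1+\frac98z)<\frac13$, and
\[
\Gamma(z)-\Big(\frac73-3z+4z^2\Big)=\frac{z(1-4z)(\frac12-2z+7z^2+8z^3)}{(1+2z)^3}\ge0.
\]
Furthermore,
\[
\Big(\frac73-3z+4z^2\Big)(3+16z+18z^2)-7\Big(1+\frac98z\Big)^3\ge z(4.7-20.6z+72z^3)>0,
\]
since the last factor decreases on $[0,\frac14]$ and equals $0.675$ at $\frac14$. As $y^3/(3+16y)$ is increasing, \eqref{eq:Gamma} gives
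\[
y-g(y)\ge\frac{7z^3(1+\frac98z)^3}{3+16z(1+\frac98z)}\ge\frac{7y^3}{3+16y}.\qedhere
\]
\end{proof}

\end{document}
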